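# Open-loop control of imprecisely known undirected networks: model precision versus energy

Claude

*Autonomous unpublished manuscript*

## Abstract

The link weights of a network are never known exactly, so a control signal computed from them misses its target. This difficulty is usually measured by the condition number of the Gramian matrix, which is enormous even for short chains. We ask what error remains when the signal is chosen as well as possible. We consider linear dynamics starting from rest and open-loop signals that are applied exactly, at first with no limit on their energy.

For every undirected network and every proper set of driver nodes, the best worst-case error under symmetric model errors of norm $\varepsilon$ equals $\min(1,\varepsilon/\delta)$ up to absolute constants. Here $\delta$ is the distance to the nearest uncontrollable undirected network. If the errors are confined to existing links, even a tiny $\delta$ need not be an obstacle. On every connected undirected graph with $N$ nodes, whose weights are arbitrary scales times independent bounded random factors of bounded density, $O(\log N)$ digits per factor suffice with high probability, for a suitable driver set of minimum size. The proof gives a bound on relative eigenvalue gaps for every such graph.

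Low precision can be costly in energy. For a chain with one weak link, the number of digits times the logarithm of the energy is constant up to bounded factors, from order $\log N$ to order $N\log N$ digits. An example shows that the logarithmic bound fails for directed networks.

## I. Introduction

Structural and exact controllability theories determine how few inputs can steer a linear network [1,2]. The resulting control can require a very large energy [3]. Sun and Motter [4] found that computing the minimum-energy signal fails when the Gramian matrix is ill conditioned.

Chen, Wang, Wang and Lai [5] based a notion of *practical controllability* on this effect. If measurement or computation has precision $\varepsilon$ and the Gramian has condition number $C_W$, they estimate the final error by $C_W\varepsilon$. They trace the size of $C_W$ to the longest control chain, whose length $D_{\rm C}$ they call the control diameter. They report $C_W>10^{12}$ for chains of more than seven nodes.

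The estimate $C_W\varepsilon$ describes one formula for the control signal. An experimenter who knows the weights to precision $\varepsilon$ is free to use any other signal. *How accurately must a network be known for some signal to control it?*

In this paper, we answer this question for undirected networks, with exactly applied open-loop signals and zero initial state. We obtain three results.

1. With unrestricted energy and arbitrary symmetric errors, the amplification factor lies between $1/(\sqrt2\,\delta)$ and $3/\delta$ until the error saturates (Theorem 1). For the R-C circuit of Ref. [5] it is of order $N^2$.
2. With unrestricted energy, errors on existing links only, and independent random weights of bounded density, the factor is polynomial in $N$ with high probability. This holds on every connected graph and needs no extra drivers (Theorem 2).
3. For a chain with one weak link, we determine the order of the logarithm of the least energy as a function of the precision (Theorem 4).

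*Remark.* The closest line of work is ensemble control, which asks whether one signal can steer a whole family of systems with arbitrarily small error [6]. Such controllability fails for real-analytic families with two or more parameters [7]. Klickstein and Sorrentino [8] studied accuracy and energy for finite samples of network realizations. We know of no earlier two-sided estimate of the unavoidable error for general undirected networks.

Several of our tools have earlier sources. The distance to uncontrollability is due to Paige and Eising [9], and the principle that condition numbers are reciprocal distances was developed by Demmel [10]. The Fourier step in Theorem 1 follows Bhatia, Davis and McIntosh [11] and the resolvent approach to Schrödinger control [12]. Theorem 2 is a control analogue of the componentwise conditioning results of Cheung and Cucker [13]. Making a signal's transform flat near the eigenvalues is the idea of input shaping [14]. Other tools are credited where they are used.

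## II. Control Formulation and Error Models

*Final error under model uncertainty.* We consider

$$\dot x=Ax+Bu,\qquad x(0)=0,\qquad 0\le t\le t_{\rm f}. \tag{1}$$

The matrix $A$ is real and $N\times N$. The columns of $B$ are the coordinate vectors $\mathbf e_d$ of the nodes in a nonempty driver set $D$. The energy of $u$ is $E=\int_0^{t_{\rm f}}|u|^2dt$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

Let $x(A';u)$ be the final state when the true matrix is $A'$. If we know only that $A'$ lies in a set $\mathcal A$, the best error that can be guaranteed for every unit target is

$$e_X(\mathcal A)=\sup_{|y|=1}\ \inf_{u\in L^2}\ \sup_{A'\in\mathcal A}|x(A';u)-y|. \tag{2}$$

The choice $u=0$ shows that $e_X\le1$.

We use two error models. The first allows all symmetric errors:

$$\mathcal B_\varepsilon=\{A'=A'^T:\ \|A'-A\|\le\varepsilon\}.$$

In the second, the wiring is known. Each of the $M$ links $\alpha$, self-loops included, has a fixed real scale $c_\alpha\ne0$. For $s\in\mathbb R^M$, let $A(s)$ have weight $c_\alpha s_\alpha$ on link $\alpha$ and zeros elsewhere. It is symmetric when the links are undirected. Put

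$$\mathcal L_\varepsilon=\{A(s'):\ \|s'-s\|_\infty\le\varepsilon\}.$$

When all $|s_\alpha|\le1$, this set contains all relative weight errors of size at most $\varepsilon$. We call $\log_{10}(1/\varepsilon)$ the number of digits.

*Spectral form of a control signal.* The transform of $u$ is

$$U(\lambda)=\int_0^{t_{\rm f}}e^{\lambda(t_{\rm f}-t)}u(t)\,dt .$$

If $A'$ is symmetric with spectral projections $P'_\mu$, then

$$x(A';u)=U[A']:=\sum_\mu P'_\mu BU(\mu). \tag{3}$$

The right side makes sense for any function $U:\mathbb R\to\mathbb R^D$. The next observation is standard in ensemble control [6].

**Lemma 1.** *If $\mathcal A$ is a bounded set of symmetric matrices, the infimum in Eq. (2) may be taken over all continuous $U$, with $U[A']$ in place of $x(A';u)$. In particular, $e_X(\mathcal A)$ does not depend on $t_{\rm f}$.*

*Proof.* Let a compact interval $J$ contain all the spectra. If a signed measure $\nu$ on $J$ annihilates all scalar transforms, then $\int e^{\lambda t}d\nu(\lambda)=0$ on $[0,t_{\rm f}]$. All its moments vanish, so $\nu=0$. Transforms are therefore dense in $C(J)$. Finally, $|U[A']-V[A']|\le\sqrt N\sup_J|U-V|$. ∎

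## III. Precision required for control

### A. Symmetric errors and the distance to uncontrollability

Let $A$ be symmetric, and suppose that some node is not a driver. Define

$$\delta=\min\{|(A-\lambda)v|:\ \lambda\in\mathbb R,\ |v|=1,\ B^Tv=0\}. \tag{4}$$

A symmetric matrix is uncontrollable exactly when it has an eigenvector vanishing on $D$. Moreover, any unit vector can be mapped to any vector $w$ by a symmetric matrix of norm $|w|$, namely a multiple of a reflection or of the identity. Thus $\delta$ is the spectral distance from $A$ to the symmetric matrices that are uncontrollable from $D$.

If $\delta=0$, then $e_X(\mathcal B_\varepsilon)=1$. Otherwise we have the following law.

**Theorem 1.** *For every real symmetric $A$, every nonempty proper driver set with $\delta>0$, and all $t_{\rm f},\varepsilon>0$,*

$$\min\Big(1,\frac{\varepsilon}{\sqrt2\,\delta}\Big)\ \le\ e_X(\mathcal B_\varepsilon)\ \le\ \min\Big(1,\frac{3\varepsilon}{\delta}\Big).$$

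The proof is in Appendix A. The constants do not depend on the network size, the number of drivers or $\|A\|$. By definition, each symmetric matrix at distance less than $\delta$ from $A$ can be controlled by a signal of its own. Theorem 1 says that, on a ball smaller by a constant factor, a *single* signal controls them all to a prescribed accuracy.

The control diameter gives a lower bound on the error. As in Ref. [5], $D_{\rm C}$ counts nodes, so $D_{\rm C}-1$ is the largest distance from $D$ to a node.

**Corollary 1.** *In the setting of Theorem 1, $\delta\le\|A\|/(D_{\rm C}-1)$. Hence*

$$e_X(\mathcal B_\varepsilon)\ge\min\Big(1,\frac{(D_{\rm C}-1)\,\varepsilon}{\sqrt2\,\|A\|}\Big).$$

### B. Errors on existing links

The distance $\delta$ is tiny whenever an eigenvector is localized far from the drivers. A perturbation that exploits this may have to create new links. When the wiring is known, polynomial precision is typically enough on any undirected graph.

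**Theorem 2.** *Take a connected undirected graph with $N\ge2$ nodes and $M$ links, with self-loops allowed, and any nonzero scales $c_\alpha$. Let the $s_\alpha$ be independent, with values in $[-1,1]$ and densities at most $\rho$. For $0<p<1$, put*

$$L=96\pi\rho M^2N^9/p .$$

*With probability at least $1-p$, there is a driver set, depending on $s$, of size $\max(1,\dim\ker A(s))$ such that*

$$e_X(\mathcal L_\varepsilon)\le4L^2\varepsilon\qquad\text{for all }\varepsilon,t_{\rm f}>0 .$$

*On this event, if $A(s)$ is nonsingular, every single node is such a driver set.*

No smaller set can control $A(s)$, since fewer than $\dim\ker A(s)$ drivers leave a null vector vanishing on all of them.

If $\rho$ and $1/p$ are polynomial in $N$, then $O(\log N)$ digits give any fixed accuracy. For example, one may start from arbitrary nonzero weights and multiply each by an independent uniform factor in $[1-1/N,1]$. If $s$ represents the true values and we are given a measurement within $\varepsilon$ of $s$, the theorem applies with $2\varepsilon$.

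For comparison, suppose that there is one driver $d$ and that $\|A\|t_{\rm f}$ is bounded. Some unit vector is orthogonal to $\mathbf e_d,A\mathbf e_d,\dots,A^{N-2}\mathbf e_d$. Testing the Gramian on it gives $\ln C_W\ge2N\ln N-O(N)$. The criterion based on $C_W$ thus asks for at least order $N\log N$ digits.

Theorem 2 follows from a statement about the spectrum.

**Theorem 3.** *Under the hypotheses of Theorem 2, the following hold with probability at least $1-p$. The nonzero eigenvalues $\lambda_1,\dots,\lambda_n$ of $A(s)$ are simple, and their unit eigenvectors $\psi_j$ have no zero entry. Moreover:*

*(a) For $j\ne l$,*

$$|\lambda_j-\lambda_l|\ge\frac{|\lambda_j|+|\lambda_l|}{2L}.$$

*(b) If $\|s'-s\|_\infty\le\varepsilon\le1/L$, then $A(s')$ has exactly $n$ nonzero eigenvalues, all simple. They and their unit eigenvectors can be chosen so that, for every $j$ and every node $a$,*

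$$e^{-L\varepsilon}\le\frac{\lambda_j'}{\lambda_j}\le e^{L\varepsilon},\qquad e^{-L\varepsilon/2}\le\frac{\psi_j'(a)}{\psi_j(a)}\le e^{L\varepsilon/2}.$$

Part (a) lets us address each mode separately. Part (b) says that the coupling of a mode to the driver is known to good relative accuracy, however small that coupling is. Theorem 3 is proved in Appendix B and Theorem 2 in Appendix C.

Gap estimates are known for random diagonal potentials [15] and for Wigner and Erdős–Rényi type matrices [16]. Here the graph and the scales are arbitrary, and no diagonal randomness is needed. As in Ref. [17], the discriminant plays a central part in the proof.

## IV. Control of circuits and chains

### A. The R-C circuit

The bidirectional chain of Ref. [5] has unit weights and its driver at node 1. The cascade R-C circuit has, in addition, self-loops of weight $-2$, except for weight $-1$ at the last node.

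**Corollary 2.** *For both networks and all $N\ge2$,*

$$\min\Big(1,\frac{N^2\varepsilon}{22}\Big)\le e_X(\mathcal B_\varepsilon)\le\frac32N(N-1)\,\varepsilon .$$

The proof is in Appendix A. For the seven-node circuit studied in Ref. [5], symmetric errors in $A$ need be amplified by no more than $63$.

### B. Balancing precision and energy

Theorems 1 and 2 place no limit on the energy. We now show that a limit can change the answer.

Let $N$ be odd and $t_{\rm f}=1$. Take the undirected chain with unit weights, except that the last link has weight $\eta=N^{-N}$. Use these weights as the scales, so that all $s_\alpha=1$. Node 1 is the driver. Let $E(\varepsilon)$ be the infimum of the energies of signals with

$$|x(A';u)-\mathbf e_N|\le\tfrac12\qquad\text{for all }A'\in\mathcal L_\varepsilon .$$

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for all sufficiently large odd $N$ and all $N^{-N}\le\varepsilon\le N^{-8}$,*

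$$c\,(N\ln N)^2\ \le\ \ln E(\varepsilon)\cdot\ln\frac1\varepsilon\ \le\ C\,(N\ln N)^2 .$$

*Also, $cN\ln N\le\ln E(0)\le CN\ln N$.*

The proof is in Appendix D. This chain has $\delta\le N^{-N}$, yet order $\log N$ digits suffice to reach the target. At that precision $\ln E$ must be of order $N^2\ln N$. Conversely, signals whose energy is at most a fixed power of $E(0)$ need order $N\log N$ digits.

### C. Directed links

Symmetry cannot be dropped from Theorem 2.

**Proposition 1.** *On $N\ge3$ nodes, take directed links $i-1\to i$ of scale $2$ and $i-2\to i$ of scale $12$, with any $s_\alpha\in[1/2,1]$. The unique minimum driver set is $\{1\}$, and for it*

$$e_X(\mathcal L_\varepsilon)\ge\min\big(\tfrac14,\ 2^{N-1}\varepsilon\big).$$

*Proof.* Node 1 has no incoming link, so it must be a driver. Its Kalman matrix is triangular with nonzero diagonal, so it suffices.

Suppose that a signal reaches $\mathbf e_2$ with error at most $1/4$ throughout $\mathcal L_\varepsilon$. Put $Y=\int_0^{t_{\rm f}}x\,dt$ for the matrix $A(s)$. Integrating Eq. (1) gives

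$$x_2(t_{\rm f})=a_2Y_1,\qquad x_i(t_{\rm f})=a_iY_{i-1}+b_iY_{i-2}\quad(i\ge3),$$

where $1\le a_i\le2$ and $b_i\ge6$. Thus $|Y_1|\ge3/8$, and by induction $|Y_{i-1}|\ge3|Y_{i-2}|-1/8\ge2|Y_{i-2}|$.

Changing $s_\alpha$ by $\pm\varepsilon$ on the link $N-2\to N$ changes $x_N(t_{\rm f})$ by $\pm12\varepsilon Y_{N-2}$. For one of the two signs the error is at least $12\varepsilon|Y_{N-2}|\ge2^{N-1}\varepsilon$. ∎

## V. Conclusions and Discussions

For undirected networks, the precision of the model and the energy of the signal are distinct resources. When energy is unrestricted, the precision needed against symmetric errors is determined by the distance to uncontrollability. When the wiring is known and the weights are random as in Theorem 2, logarithmically many digits suffice with high probability, even with the minimum number of drivers.

These results do not remove the energy barrier of Ref. [5], and Theorem 4 shows that low precision can raise it. They also do not cover noise in the signal. We have not tried to optimize the polynomial in Theorem 2. Its best degree remains open, as do the energy–precision relation on general graphs and a counterpart of Theorem 1 for directed networks.

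## Appendix A: Proof of Theorem 1 and its corollaries

*A1: Upper bound.* Let $Q$ be the matrix that selects the non-driver coordinates. For real $\lambda$, put

$$F=Q(\lambda-A),\qquad G=FF^T,\qquad A_Q=QAQ^T .$$

Equation (4) gives $G\succeq\delta^2I$. Since $Q^TQ+BB^T=I$, we also have $G\succeq(\lambda-A_Q)^2$. Hence

$$G^{-1}\preceq2\big[(\lambda-A_Q)^2+\delta^2\big]^{-1}.$$

For a unit target $y$, define $X(\lambda)=F^TG^{-1}Qy$. Then $|X|=|G^{-1/2}Qy|$. Diagonalizing $A_Q$ gives

$$\int_{\mathbb R}|X|^2d\lambda\le2\pi/\delta .$$

Since $dF/d\lambda=Q$,

$$\frac{dX}{d\lambda}=(I-F^TG^{-1}F)\,Q^TG^{-1}Qy-F^TG^{-1}QX .$$

The matrix $I-F^TG^{-1}F$ is the orthogonal projection onto $\ker F$, so the two terms are orthogonal. Each has norm at most $|X|/\delta$. Therefore $\int|dX/d\lambda|^2d\lambda\le4\pi/\delta^3$.

By Plancherel's theorem, $X(\lambda)=\int_{\mathbb R}e^{i\lambda t}\xi(t)\,dt$ with

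$$\int|\xi|^2dt\le1/\delta,\qquad\int t^2|\xi|^2dt\le2/\delta^3 .$$

Applying the Cauchy–Schwarz inequality with $a=\sqrt2/\delta$, we get

$$\Big(\int|\xi|\,dt\Big)^2\le\frac\pi a\int(a^2+t^2)|\xi|^2dt\le\frac{2\sqrt2\,\pi}{\delta^2}<\frac9{\delta^2}. \tag{A1}$$

In particular $\xi$ is integrable, so the representation of $X$ holds at every $\lambda$.

Because $FX=Qy$, the vector $y-(\lambda-A)X(\lambda)$ is supported on $D$. It therefore equals $BU(\lambda)$ for a continuous $U$.

Let $A'=A+\Delta$ be symmetric. Then $P'_\mu(\mu-A)=P'_\mu\Delta$, and Eq. (3) gives

$$y-U[A']=\sum_\mu P'_\mu\Delta X(\mu)=\int_{\mathbb R}e^{itA'}\Delta\,\xi(t)\,dt .$$

The matrices $e^{itA'}$ are unitary. By Eq. (A1), the error is at most $3\|\Delta\|/\delta$. Lemma 1 completes the upper bound.

*A2: Lower bound.* Let $(\lambda,v)$ attain the minimum in Eq. (4). Minimality in $\lambda$ gives $\lambda=v^TAv$. Some eigenvalue $\mu$ of $A$ satisfies $|\mu-\lambda|\le\delta$, and

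$$|(A-\mu)v|^2=\delta^2+(\lambda-\mu)^2\le2\delta^2 .$$

Take $v$ as the target, and let $U$ be the transform of any signal. Choose a unit eigenvector $\phi$ for $\mu$, with its sign such that $\phi^T(v-BU(\mu))\ge0$.

Put $\tau=\min(1,\varepsilon/(\sqrt2\delta))$. By continuity, there is $a\ge0$ for which $\psi=a\phi+\tau v$ is a unit vector. Since $|(A-\mu)\psi|\le\varepsilon$, the observation after Eq. (4) gives $A'\in\mathcal B_\varepsilon$ with $A'\psi=\mu\psi$. Using $B^Tv=0$, we obtain

$$\psi^T(v-U[A'])=\psi^T(v-BU(\mu))=a\,\phi^T(v-BU(\mu))+\tau\ge\tau .$$

This proves Theorem 1. ∎

*A3: Proof of Corollary 1.* Let node $i$ be at distance $\ell=D_{\rm C}-1$ from $D$. Every vector in

$$\mathcal V_0=\operatorname{span}\{\mathbf e_i,A\mathbf e_i,\dots,A^{\ell-1}\mathbf e_i\}$$

vanishes on $D$. As $\delta>0$, this space is not invariant under $A$. Hence $\mathcal V=\mathcal V_0+A\mathcal V_0$ has dimension $\ell+1$, and $\mathcal V_0$ is a hyperplane in it.

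The compression of $A$ to $\mathcal V$ has two eigenvalues within $2\|A\|/\ell$ of each other. The span of two corresponding orthonormal eigenvectors contains a unit vector $v\in\mathcal V_0$. Since $Av\in\mathcal V$, the midpoint $\lambda$ of the two eigenvalues gives $|(A-\lambda)v|\le\|A\|/\ell$. ∎

*A4: Proof of Corollary 2.* For the circuit, replace $A$ by $A+2I$, which does not change $\delta$. In both cases $\|A\|\le2$, so the minimizer in Eq. (4) has $\lambda=2\cos\vartheta$.

Put $w=(A-\lambda)v$. Then $v_{i+1}=\lambda v_i-v_{i-1}+w_i$ for $1\le i<N$, with $v_0=v_1=0$. Hence

$$v_{i+1}=\sum_{j=1}^{i}\frac{\sin((i-j+1)\vartheta)}{\sin\vartheta}\,w_j .$$

Since $|\sin m\vartheta/\sin\vartheta|\le m$, Young's convolution inequality gives $1\le\frac12N(N-1)\delta$.

The eigenvalues are $2\cos\frac{j\pi}{N+1}$ for the chain and $2\cos\frac{(2j-1)\pi}{2N+1}$ for the shifted circuit. In both cases the two largest differ by at most $30/N^2$. A combination of their eigenvectors that vanishes at node 1 gives $\delta\le15/N^2$. Now apply Theorem 1. ∎

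## Appendix B: Spectrum of a randomly weighted graph

*B1: Generic weights.* Let $k$ be the least value of $\dim\ker A(s)$ over real $s$, and put $n=N-k$. Write

$$\chi(z;s)=\det(z-A(s))=z^kq(z;s).$$

Then $q$ is monic of degree $n$ in $z$, and $q(0;s)\not\equiv0$. The next lemma is known in substance from the structural controllability of undirected networks [18]. We include a proof because part (a) of Theorem 3 is a quantitative version of it.

**Lemma 2.** *For any undirected graph and almost every $s$, the nonzero eigenvalues of $A(s)$ are simple. If the graph is connected, then for almost every $s$ their eigenvectors have no zero entry.*

*Proof.* Among real points with $q(0;s)\ne0$, choose one with the largest number of distinct eigenvalues. Near it no eigenvalue splits, so each eigenvalue $\lambda$ and its projection $P$ are smooth. Differentiating $AP=\lambda P$ gives

$$P(\partial_\alpha A)P=(\partial_\alpha\lambda)P .$$

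Suppose that $\psi,\phi$ are orthonormal eigenvectors for $\lambda$, and put $\zeta=\psi+i\phi$. Then $\zeta^T\zeta=0$, so $\zeta^T(\partial_\alpha A)\zeta=0$. Thus $\zeta_a\zeta_b=0$ on every link $\{a,b\}$, including self-loops. It follows that $2\lambda=\zeta^*A\zeta=0$. So $q$ has simple roots at the chosen point, and its discriminant is a nonzero polynomial. This proves the first claim.

Now suppose that an eigenvector $\psi$ with nonzero eigenvalue has a proper subset $S$ as its support. Its restriction to $S$ is an eigenvector of the subnetwork induced on $S$. By the first claim, for almost all weights inside $S$ there are only finitely many such restrictions up to scaling.

By connectivity, some node $a\notin S$ has a neighbor in $S$. The equation $(A\psi)_a=0$ is then a nontrivial linear condition on the weights between $a$ and $S$. Fubini's theorem and a union over $S$ finish the proof. ∎

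Let $\lambda_1,\dots,\lambda_n$ be the roots of $q$. Let $\chi_a$ be the characteristic polynomial of $A(s)$ with row and column $a$ deleted. Define

$$\Phi_0=\prod_j\lambda_j\prod_{j\ne l}(\lambda_j-\lambda_l),\qquad\Phi_a=\prod_j\chi_a(\lambda_j)\quad(a=1,\dots,N).$$

These expressions are symmetric in the roots, so they are real polynomials in $s$. By homogeneity, their degrees are at most $N^2$. For a simple eigenvalue of a real symmetric matrix, the residue of the resolvent gives

$$\psi_j(a)^2=\frac{\chi_a(\lambda_j)}{\partial_z\chi(\lambda_j)}. \tag{B1}$$

By Lemma 2, none of the $N+1$ polynomials $\Phi_0,\dots,\Phi_N$ vanishes identically.

*B2: A complex neighborhood without zeros.* We adapt the slow growth of derivatives established for Gaussian variables by Kane and by Kelley and Meka [19].

**Lemma 3.** *Let $\Phi\not\equiv0$ be a real polynomial of degree at most $m$ in $M$ variables. Let the $s_\alpha$ be independent with densities at most $\rho$. The probability that $\Phi$ has a zero $w\in\mathbb C^M$ with $\|w-s\|_\infty\le r$ is at most $8\rho M^2m^3r$.*

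*Proof.* Put $\Lambda=1/(2Mr)$. Let $f$ be a polynomial in one variable of degree at most $m$. If $|f'(t)|>\Lambda|f(t)|$, then $t$ is within $m/\Lambda$ of a root. The real $t$ with this property therefore have total length at most $2m^2/\Lambda$.

For a real vector-valued polynomial, the corresponding bound is $4m^2/\Lambda$. Indeed, let $\gamma$ be a standard Gaussian vector. If $|v|>|v'|$, then $\gamma\cdot(v+v')$ and $\gamma\cdot(v-v')$ are positively correlated. Hence $|\gamma\cdot v|>|\gamma\cdot v'|$ with probability at least $1/2$. Apply the scalar bound to $\gamma\cdot f$ and use Fubini's theorem.

Let $\nabla^j\Phi$ be the array of all $M^j$ derivatives of order $j$. Conditioning on all variables but $s_\alpha$ gives

$$\Pr\big(|\partial_\alpha\nabla^j\Phi(s)|>\Lambda|\nabla^j\Phi(s)|\big)\le4\rho m^2/\Lambda .$$

The union of these events over $\alpha$ and $0\le j<m$ has probability at most $8\rho M^2m^3r$. Outside it,

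$$|\nabla^j\Phi(s)|\le(\Lambda\sqrt M)^j|\Phi(s)|\qquad\text{for all }j .$$

This forces $\Phi(s)\ne0$. For $\|w-s\|_\infty\le r$, Taylor's formula gives

$$|\Phi(w)-\Phi(s)|\le(e^{\Lambda Mr}-1)|\Phi(s)|<|\Phi(s)| .\qquad∎$$

*B3: Relative stability.* We use Bloch's theorem in the following form [20]. If $g$ is holomorphic on $|t|<R$ and $g'(0)\neq0$, its image contains an open disc of radius $R|g'(0)|/4$. It yields a classical type of estimate for multivalent functions.

**Lemma 4.** *Let $f$ be holomorphic and without zeros on $|t|<R$. Suppose that all but finitely many values are taken at no more than $m$ points. Then $|f'(0)|\le4\pi m|f(0)|/R$.*

*Proof.* Otherwise the image of $\ln f$ contains a disc of radius greater than $\pi m$. For an open set of $w$, this disc contains $w+2\pi ij$ for $j=0,\dots,m$. Each such value $e^w$ is then taken at least $m+1$ times, a contradiction. ∎

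Set $r=p/(12\rho M^2N^7)$, so that $L=8\pi N^2/r$. Apply Lemma 3 with $m=N^2$, and note that $8(N+1)\le12N$. With probability at least $1-p$, none of $\Phi_0,\dots,\Phi_N$ vanishes on the complex polydisc of radius $r$ about $s$. We work on this event.

On the open polydisc the roots of $q$ are distinct and nonzero, so they can be labelled holomorphically. The functions

$$\lambda_j,\qquad\lambda_j-\lambda_l\quad(j\ne l),\qquad\frac{\chi_a(\lambda_j)}{\partial_z\chi(\lambda_j)} \tag{B2}$$

are holomorphic there and have no zeros.

Restrict them to a disc $s'+th$, $|t|<r/2$, where $s'$ and $h$ are real, $\|s'-s\|_\infty\le r/2$ and $\|h\|_\infty\le1$. If one of them takes the value $w$ at $t$, then $t$ is a root of, respectively,

$$\prod_j(\lambda_j-w),\qquad\prod_{j\ne l}(\lambda_j-\lambda_l-w),\qquad\prod_j\big(\chi_a(\lambda_j)-w\,\partial_z\chi(\lambda_j)\big).$$

Each product is a polynomial in $t$ of degree at most $N^2$. It is nonzero at $t=0$ for all but finitely many $w$. Lemma 4 therefore gives, for every function $f$ in (B2),

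$$|\partial_hf(s')|\le L\,|f(s')| , \tag{B3}$$

where $\partial_h$ is the derivative in direction $h$.

On the real cube $\|s'-s\|_\infty\le r/2$, choose the unit eigenvectors smoothly. By Eq. (B1) their entries never vanish, and Eq. (B3) gives

$$|\partial_h\psi_j(a)|\le\tfrac L2|\psi_j(a)| . \tag{B4}$$

Since $1/L\le r/2$, integrating Eqs. (B3) and (B4) along the segment from $s$ to $s'$ proves part (b) of Theorem 3.

*B4: Relative gaps.* Work at $s$. Fix $j\ne l$, and put $g=|\lambda_j-\lambda_l|$ and $\zeta=\psi_j+i\psi_l$. Since $\partial_hA=A(h)$, first-order perturbation theory gives

$$\zeta^TA(h)\zeta=\partial_h(\lambda_j-\lambda_l)+2i(\lambda_j-\lambda_l)\,\psi_l^T\partial_h\psi_j .$$

By Eqs. (B3) and (B4), its real and imaginary parts are each at most $Lg$ in absolute value, for all $h\in[-1,1]^M$.

The left side equals $\sum_\alpha h_\alpha\omega_\alpha$, where $\omega_\alpha=2c_\alpha\zeta_a\zeta_b$ for a link $\{a,b\}$ with $a\ne b$, and $\omega_\alpha=c_\alpha\zeta_a^2$ for a self-loop. Choose $h$ first as the signs of the real parts of the $\omega_\alpha$, and then as the signs of their imaginary parts. This gives $\sum_\alpha|\omega_\alpha|\le2Lg$. As $|s_\alpha|\le1$,

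$$|\lambda_j+\lambda_l|=|\zeta^*A(s)\zeta|\le\sum_\alpha|\omega_\alpha|\le2Lg .$$

Since $\rho\ge1/2$, we have $L\ge N^2$. Hence $|\lambda_j|+|\lambda_l|=\max(|\lambda_j+\lambda_l|,g)\le2Lg$. This proves part (a) and completes Theorem 3. ∎

## Appendix C: Construction of the control in Theorem 2

Work on the event of Theorem 3, and let $k=\dim\ker A(s)$. We may assume that $\varepsilon<1/(4L^2)$, since otherwise the bound is trivial.

We have $e^{L\varepsilon}-1\le2L\varepsilon<1/(2L)$. By part (a), the intervals

$$I_j=\{\lambda:\ |\lambda-\lambda_j|\le2L\varepsilon|\lambda_j|\}$$

are disjoint, and they avoid $0$. By part (b), $\lambda_j'\in I_j$ for every matrix in $\mathcal L_\varepsilon$.

*C1: The drivers.* If $k=0$, let $D$ be any single node. If $k\ge1$, we use the maximal-volume rule [21]. Let the columns of $V$ be an orthonormal basis of the kernel. Choose $k$ nodes $D$ that maximize $|\det V_D|$, where $V_D=B^TV$. By Cramer's rule, every entry of $VV_D^{-1}$ has modulus at most $1$. Thus

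$$\|V_D^{-1}\|=\|VV_D^{-1}\|\le N .$$

*C2: The signal.* Fix $d\in D$ and a unit target $y$. Choose a continuous $U$ with

$$BU(\lambda)=\frac{\psi_j^Ty}{\psi_j(d)}\,\mathbf e_d\quad(\lambda\in I_j),\qquad U(0)=V_D^{-T}V^Ty .$$

If $k=0$, take $U(0)=0$. In both cases $|U(0)|\le N$ and $P_0BU(0)=P_0y$, where $P_0$ projects onto the kernel. By Eq. (3),

$$U[A']-y=(P_0'-P_0)BU(0)+\sum_j(\psi_j^Ty)\Big(\frac{\psi_j'(d)}{\psi_j(d)}\psi_j'-\psi_j\Big).$$

By part (b), every product $\psi_j'(a)\psi_j'(b)$ equals $\psi_j(a)\psi_j(b)$ times a factor within $2L\varepsilon$ of $1$. So each vector in parentheses has norm at most $2L\varepsilon$. The same bound holds for the Frobenius norm of $\psi_j'\psi_j'^T-\psi_j\psi_j^T$.

Since $P_0=I-\sum_j\psi_j\psi_j^T$, it follows that $\|P_0'-P_0\|\le2NL\varepsilon$. Hence

$$|U[A']-y|\le2L\varepsilon\,(N^2+\sqrt N)\le4L^2\varepsilon .$$

Lemma 1 completes the proof. ∎

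## Appendix D: Control energy of the chain with a weak link

Write $\varepsilon=N^{-\beta}$ with $8\le\beta\le N$, and put $n=N-1$. Throughout, $N$ is large and all implied constants are absolute.

*D1: The spectrum.* Let $A_0$ be the matrix with the weak link removed. Its eigenvalues are $0$ and $\mu_j=2\cos(j\pi/N)$ for $1\le j\le n$. They are at least $4/N^2$ away from each other and from $\pm2$, and $|\mu_j|\ge2/N$. The unit eigenvector for $\mu_j$ has first entry $\sqrt{2/N}\sin(j\pi/N)\ge N^{-3/2}$.

Put $R(z)=\prod_j(z-\mu_j)$, so that $R(2\cos\vartheta)=\sin N\vartheta/\sin\vartheta$. Then $R(0)=\sigma:=(-1)^{n/2}$ and $|R'(\mu_j)|\ge N/2$. On $[-2,2]$ we have $|R|\le N$, so Markov's inequality gives $|R'|\le N^3/2$ and $|R''|\le N^5/4$ there.

Every $A'\in\mathcal L_\varepsilon$ has a null vector $\phi'$ supported on the odd nodes. Normalize it by $\phi'(N)=1$. The two-term recurrence for its entries gives

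$$\phi'(1)=\sigma\eta\,(1+O(N\varepsilon)),\qquad|\phi'-\mathbf e_N|=O(\sqrt N\eta). \tag{D1}$$

Also $\|A'-A_0\|\le4\varepsilon$. By Weyl's inequality, zero is a simple eigenvalue of $A'$, and each other eigenvalue is within $4\varepsilon$ of some $\mu_j$.

*D2: Upper bound.* Put $\nu=\lceil4N/\beta\rceil$ and $K=n\nu+1\le5N^2/\beta$. Let $b$ be the density of the mean of $K$ independent uniform variables on $[0,1]$, and set $H(z)=\int_0^1e^{zt}b(t)\,dt$. Define

$$U(z)=\sigma\eta^{-1}\,(\sigma R(z))^\nu H(z).$$

The function $b$ is the $K$-fold convolution of $K\mathbf 1_{[0,1/K]}$. For $i<K$, its distributional derivative $b^{(i)}$ is a function on $[0,1]$ bounded by $(2K)^K$, and

$$z^iH(z)=(-1)^i\int_0^1e^{zt}b^{(i)}(t)\,dt .$$

The coefficients of $R^\nu$ have absolute sum at most $3^K$. Thus $U$ is the transform of a signal with $|u|\le\eta^{-1}(6K)^K$. Its energy satisfies $\ln E=O(N^2\ln N/\beta)$.

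At every nonzero eigenvalue of $A'$ we have $|R|\le2N^3\varepsilon\le N^{-\beta/2}$, and hence $|U|\le e^2N^{-N}$. Since $U(0)=\sigma/\eta$, Eq. (D1) shows that the zero mode contributes

$$\frac{\phi'(1)U(0)}{|\phi'|^2}\,\phi'=\mathbf e_N+O(N\varepsilon)$$

to the final state. The total error is therefore below $1/2$. This proves the upper bound for $E(\varepsilon)$. The bound for $E(0)$ follows from $E(0)\le E(N^{-N})$.

*D3: Lower bound.* Consider any admissible signal, with energy $E$ and transform $U$. Testing the final state against the null vector of $A$ gives

$$\sqrt E\ge|U(0)|\ge\frac1{3\eta}. \tag{D2}$$

This proves the lower bounds for $\varepsilon=0$ and for $\beta\ge N/2$. Assume now that $\beta\le N/2$.

Since $\|A-A_0\|=\eta$, the nonzero eigenvalues of $A$ satisfy $|\lambda_j-\mu_j|\le\eta$. By the gap bound in D1, their unit eigenvectors $\psi_j$ differ from those of $A_0$ by $O(N^2\eta)$. Thus $|\psi_j(1)|\ge N^{-2}$.

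The matrices $(1+\tau)A$ with $|\tau|\le\varepsilon$ lie in $\mathcal L_\varepsilon$ and have the same eigenvectors. Their final states have norm at most $3/2$, so

$$|\psi_j(1)\,U((1+\tau)\lambda_j)|\le3/2 .$$

It follows that $|U|\le2N^2$ on each interval $J_j=[\mu_j-\varepsilon/N,\ \mu_j+\varepsilon/N]$.

On $J_j$ we have $|R'|\ge N/4$, so $R(J_j)$ contains $[-\varepsilon/4,\varepsilon/4]$. There are $n$ disjoint intervals and $R$ has degree $n$. The full complex preimage $\mathcal S=R^{-1}([-\varepsilon/4,\varepsilon/4])$ therefore lies in their union.

The Green function of the complement of $\mathcal S$, with pole at infinity, is

$$g_{\mathcal S}(z)=\frac1n\ln\big|w+\sqrt{w^2-1}\big|,\qquad w=4R(z)/\varepsilon ,$$

with the branch that makes it nonnegative. The Bernstein–Walsh inequality [22] states that $|T(z)|\le e^{Kg_{\mathcal S}(z)}\max_{\mathcal S}|T|$ for every polynomial $T$ of degree at most $K$. In particular,

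$$|T(0)|\le(8/\varepsilon)^{K/n}\max_{\mathcal S}|T| . \tag{D3}$$

Now take $K=\lfloor nN/(4\beta)\rfloor$, so that $(8/\varepsilon)^{K/n}\le N^{N/2}$. Let $T$ be the Taylor polynomial of $U$ at $0$ of degree $K$. All derivatives of $U$ at $0$ have modulus at most $\sqrt E$. Hence $|U-T|\le e^2\sqrt E\,2^K/K!$ on $[-2,2]$. Equations (D2) and (D3) give

$$\tfrac13N^N\le N^{N/2}\big(2N^2+e^2\sqrt E\,2^K/K!\big).$$

For large $N$, this forces $\sqrt E\ge K!/2^K$. Since $K\ge n/2-1$ and $K$ is of order $N^2/\beta$,

$$\ln E\ge2K\ln\frac K{2e}\ge c\,\frac{N^2\ln N}{\beta}.$$

Multiplying by $\ln(1/\varepsilon)=\beta\ln N$ completes the proof of Theorem 4. ∎
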